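# DROPPING INACTIVE CUTS WITH A GENERIC LINEAR OBJECTIVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Topkis showed that a cutting-plane algorithm may drop all inactive cuts after each subproblem when the objective is uniformly concave. This paper asks whether a generic linear objective serves as well, for a convex feasible set with nonempty interior inside a fixed bounding polytope. The answer changes between dimensions three and four. In dimensions two and three, for any fixed limiting cutting-plane function and almost every linear objective, the algorithm stops at an optimum or has an optimal limit point. In every dimension $n\ge4$ there is a problem with one continuously differentiable, strongly concave constraint on which the algorithm, using Kelley's cuts, converges to a wrong value for an open set of objectives. The problem can be chosen so that this set contains any prescribed fraction, less than one, of all directions.

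---

The problem studied here is to maximize $c\cdot x$, $c\ne0$, over a closed convex set $S$ which has nonempty interior and lies in a given convex polytope $T\subset E^n$. Cuts come from a *limiting cutting-plane function* [12,14]. This is a bounded map $(a(x),b(x))$ on $T\sim S$ with two properties: $S\subseteq H(x)\equiv\{y:a(x)\cdot y\ge b(x)\}$, and $\bar a\cdot\bar x<\bar b$ whenever $(x_k,a(x_k),b(x_k))\to(\bar x,\bar a,\bar b)$ with $\bar x\notin S$. The map is fixed and does not depend on $c$.

The main example is Kelley's cut [10]. Here $S=\{x\in T:G(x)\ge0\}$ with $G$ concave on $E^n$, and
$$H(x)=\{y:G(x)+\mu(x)\cdot(y-x)\ge0\},$$
where $\mu(x)$ is a supergradient of $G$ at $x$. The supporting hyperplanes of Veinott [13] and the intermediate cuts of [12, Lemma 4] are other examples.

The algorithm is that of Topkis [12], with every inactive cut dropped. Put $T_0=E^n$. Given $T_k$, let $x_k$ be a vertex of $T_k\cap T$ at which $c\cdot x$ is largest, and stop if $x_k\in S$. Otherwise put $H_k=H(x_k)$, let $S_k$ be the intersection of the cuts of $T_k$ which are active at $x_k$, and put $T_{k+1}=S_k\cap H_k$. The constraints of $T$ are never dropped.

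I say that a run *stalls* if it is infinite and has no limit point in $S$. The values $c\cdot x_k$ are nonincreasing and at least $\max_S c\cdot x$. So a run which does not stall either stops at an optimum, or has an optimal limit point and values tending to the optimal value.

Theorem 8 of [12] rules out stalling for uniformly concave objectives. It does not cover linear objectives, for which the subproblems are linear programs. The familiar danger in that case is cycling among tied solutions, and the familiar remedy is to perturb the data. Call a run *tie-free* if each of its subproblems has only one solution. Perturbing $c$ does remove all ties.

**Lemma 1:**

As $c$ ranges over $E^n\sim\{0\}$, only countably many finite initial segments of runs occur. For $c$ outside a countable union of hyperplanes the run is unique and tie-free.

**Proof:**

Each step selects one of finitely many vertices, and the selections determine the cuts. This gives the first assertion. A tie makes $c$ orthogonal to the difference of two distinct vertices of one of countably many polytopes. //

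If only finitely many different cuts are available, a tie-free run terminates, because its values strictly decrease. My question is whether a generic $c$ also prevents stalling when there are infinitely many cuts. Section 1 shows that it does for $n=2$ and $n=3$. Section 2 shows that it need not for any $n\ge4$.

## 1. CONVERGENCE IN TWO AND THREE DIMENSIONS

The idea is that a stalling run in $E^3$ eventually has no choices left. It must walk around a polygon, and its steps can be predicted without knowing $c$.

Until Theorem 4, let $n\in\{2,3\}$ and fix a tie-free run which stalls. Write $H_k=\{x:\ell_k(x)\le0\}$, where $\ell_k$ is affine with unit gradient, and let $d$ be the diameter of $T$. There is a $\delta>0$ such that for all $k$

$$(1)\qquad \ell_k(x_k)\ge\delta,\qquad \ell_k(x_{k+1})=0,\qquad \delta\le|x_{k+1}-x_k|\le d .$$

The first relation follows from the limiting property and compactness, since no limit point of the run lies in $S$. Removing inactive constraints leaves a unique maximizer unique, so $x_k$ is the only maximizer on $S_k\cap T$. Hence $c\cdot x_{k+1}<c\cdot x_k$. If $H_k$ were inactive at $x_{k+1}$, that point would also be a maximizer on $S_k\cap T$. This proves the second relation, and the third follows.

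Let $v=\lim c\cdot x_k$ and $\Pi=\{x:c\cdot x=v\}$. Every limit point of the run lies in $\Pi$. Every iterate lies *above* $\Pi$, meaning that $c\cdot x_k>v$.

Cuts will be distinguished by their indices. If $H_i$ and $H_j$, $i<j$, are both cuts of $S_k$, then $H_i$ survived step $j$, so

$$(2)\qquad \ell_i(x_j)=0 .$$

By (1) and (2), $|x_i-x_j|\ge\delta$. Thus the number of cuts of $S_k$ is bounded, and only finitely many cuts are never dropped. Let $P$ be the intersection of $T$ with these cuts, and call the other cuts *temporary*. For large $k$, the set $T_k\cap T$ is the intersection of $P$ with the temporary cuts of $T_k$, and the indices of those cuts tend to infinity with $k$. For each facet $F$ of $P$, let $\ell_F\le0$ be its inequality, again with unit gradient.

Two observations will be used repeatedly. Limits are taken along subsequences of the indices $k$.

(A) *A limit of the functions of temporary cuts of $S_k$ is nonconstant on $\Pi$. Two such limits, coming from different cuts of $S_k$, have different zero sets in $\Pi$.*

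Indeed, by (1), a limit of $\ell_j$ is positive at a limit of $x_j$ and zero at a limit of $x_{j+1}$. By (2), the limit of an older cut vanishes at that limit of $x_j$.

(B) *The hyperplane $\Pi$ meets the interior of $P$. If $n=3$, each edge of the polygon $D=P\cap\Pi$ lies in at most one facet of $P$ having points above $\Pi$.*

Indeed, $P$ contains the late iterates, which are above $\Pi$, and the interior of $S$, which is below it. If two facets contain the same edge of $D$, they bound a wedge whose ridge lies in $\Pi$. Since $\Pi$ passes through the interior of this wedge, one of the two facets has no point above $\Pi$.

A facet $F$ containing infinitely many iterates meets $\Pi$, so by (B) its function $\ell_F$ is nonconstant on $\Pi$.

**Lemma 2:**

Necessarily $n=3$. For all large $k$ one can choose a facet $F_k$ of $P$ containing $x_k$, and a temporary cut $\{h_k\le0\}$ of $S_k$, with the following property. If along a subsequence $F_k=F$ and $(x_k,x_{k+1},h_k)\to(x,y,h)$, then $h$ is a negative multiple of $\ell_F$ on $\Pi$, and $F\cap\Pi$ is an edge of $D$ containing $x$ and $y$.

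**Proof:**

From any subsequence extract a further one along which $x_k\to x$, $x_{k+1}\to y$, the set of facets containing $x_k$ is constant, and the temporary cuts of $S_k$ are constant in number and have convergent functions. Let $\mathcal L$ be the finite family consisting of these facet functions and limit functions. Each member of $\mathcal L$ is nonconstant on $\Pi$, zero at $x$, and nonpositive at $y$. Also $y\ne x$ by (1).

No point of $\Pi$ makes every member of $\mathcal L$ negative. Otherwise some point $z$ above $\Pi$ would do so too. For large $k$, $z$ would satisfy all constraints active at $x_k$ and have $c\cdot z>c\cdot x_k$, contradicting the optimality of $x_k$.

If $n=2$, then $\Pi$ is a line and $y$ is such a point. Hence $n=3$.

Consider the members of $\mathcal L$ which vanish at $y$, and therefore on the line through $x$ and $y$. Two of them must be negative multiples of each other on $\Pi$. Otherwise a small displacement of $y$ within $\Pi$ would make every member of $\mathcal L$ negative. By (A) these two do not both come from temporary cuts, and by (B) they do not both come from facets. So there is one of each kind.

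For an affine function $g$ which is nonconstant on $\Pi$, let $\nu(g)$ be the unit vector along the gradient of its restriction to $\Pi$. Since the original subsequence was arbitrary, for all large $k$ there is both a facet and a temporary cut active at $x_k$. Choose such a pair to minimize $|\nu(\ell_{F_k})+\nu(h_k)|$. By the preceding paragraph this minimum tends to zero.

In any limit as in the statement, $h$ and $\ell_F$ vanish at $x$ and have opposite gradient directions on $\Pi$. Both are nonpositive at $y$, so both vanish there. Thus $F\cap\Pi$ is a proper face of $D$ containing the distinct points $x$ and $y$. //

**Lemma 3:**

Suppose that $F_k=F$ and $\ell_k\to\ell$ along a subsequence. Then $\ell$ has exactly one zero $y$ on the edge $I=F\cap\Pi$, and the following hold for all large $k$ in the subsequence.

(i) If $y$ is not an endpoint of $I$, then $|\ell|\ge\delta^2/d$ at both endpoints. Moreover $F_{k+1}=F$, the cut $h_{k+1}$ is the cut $h_k$, and $x_{k+1}$ is the only common zero of $\ell_F$, $h_k$ and $\ell_k$.

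(ii) If $y$ is an endpoint of $I$, then $\ell\ge\delta$ at the other endpoint. Moreover $F_{k+1}=F'$, $h_{k+1}=\ell_k$, and $x_{k+1}$ is the only zero of $\ell_k$ on $\Gamma$, where $F'$ is a facet and $\Gamma$ an edge of $P$ depending only on $F$ and $y$. In this case the run has three noncollinear limit points.

**Proof:**

It suffices to prove the assertions along some further subsequence of an arbitrary subsequence. So assume that $F_{k+1}=F'$ is constant and
$$(x_k,x_{k+1},x_{k+2},h_k,h_{k+1})\to(x,y,z,h,h').$$
By Lemma 2, $x,y\in I$ and $y,z\in I'=F'\cap\Pi$. By (1), and because $H_k$ is a cut of $S_{k+1}$,

$$(3)\qquad \ell(x)\ge\delta,\qquad\ell(y)=0,\qquad\ell(z)\le0,\qquad|z-y|\ge\delta .$$

In particular $y$ is the only zero of $\ell$ on $I$.

For large $k$, the only temporary cuts which can be active at $x_{k+1}$ are $h_k$ and $\ell_k$. Any other would belong to $S_k$, so a limit of such cuts would vanish at both $x$ and $y$. It would then have the same zero line in $\Pi$ as $h$, contrary to (A).

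Suppose $y$ is not an endpoint of $I$. Then $I'=I$, and by (3) the points $x$ and $z$ lie on opposite sides of $y$. Both endpoints of $I$ are at distance at least $\delta$ from $y$, and $\ell$ has slope at least $\delta/d$ in absolute value along $I$. This gives the bound in (i).

A facet containing $x_{k+1}$ infinitely often contains $y$, hence contains $I$, and so equals $F$ by (B). Thus only $\ell_F$, $h_k$ and $\ell_k$ can be active at the vertex $x_{k+1}$, and they must determine it. Finally, $h'$ vanishes on $I$ while $\ell(x)>0$. So $h_{k+1}$ is not $\ell_k$, and must be $h_k$.

Now suppose $y$ is an endpoint of $I$. Then $\ell$ is positive on $I\sim\{y\}$ and is at least $\delta$ at the other endpoint. By (3), $z\notin I$. Hence $I'$ is the other edge of $D$ at $y$, the facet $F'$ is determined by (B), and $x,y,z$ are not collinear.

Since $\ell_F(z)<0$, Lemma 2 gives $h(z)>0$. So $x_{k+2}$ violates the cut $h_k$, which must therefore have been inactive at $x_{k+1}$. Thus $\ell_k$ is the only temporary cut active at $x_{k+1}$, and $h_{k+1}=\ell_k$. Being a vertex of its subproblem, $x_{k+1}$ must then lie on the relative boundary of $F'$.

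The polygon $F'\cap\{c\cdot x\ge v\}$ has two edges at its vertex $y$. One is $I'$, and the other is part of an edge $\Gamma$ of $P$. The points $x_{k+1}$ are above $\Pi$ and tend to $y$, so they eventually lie in the relative interior of $\Gamma$. As $x_{k+1}$ is a vertex of its subproblem, $\ell_k$ does not vanish identically on $\Gamma$. //

**Theorem 4:**

Fix $S$, $T$ and a limiting cutting-plane function as in the introduction, and drop every inactive cut at each step. If $n=2$, no tie-free run stalls. If $n=3$, at most countably many unit vectors $c$ have a tie-free run which stalls.

**Proof:**

The case $n=2$ is contained in Lemma 2. Let $n=3$, and consider a tie-free run which stalls.

For each facet $F$ occurring infinitely often as $F_k$, and each endpoint $y$ of $F\cap\Pi$, choose a rational *test point* $\hat y$ with $|\hat y-y|<\delta^2/(3d)$. Choose also a rational $\rho$ strictly between $\delta^2/(3d)$ and $2\delta^2/(3d)$. There is a $K$ such that the following is true for all $k\ge K$.

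- At most one of the two test points of $F_k$ satisfies $|\ell_k(\hat y)|<\rho$.
- If neither does, then $(x_{k+1},F_{k+1},h_{k+1})$ is given by Lemma 3(i).
- If one does, then this triple is given by Lemma 3(ii) for the corresponding endpoint.

Indeed, infinitely many exceptions would contain a subsequence with $F_k$ constant and $\ell_k$ convergent, contradicting Lemma 3. Take $K$ also larger than the index of every cut used in $P$.

Since $\ell_k$ is a function of $x_k$, the entire sequence of iterates is determined, without reference to $c$, by the following data:

- the initial segment of the run through $x_K$;
- the cuts used in $P$, and the pair $(F_K,h_K)$;
- the number $\rho$, the test points, and the pair $(F',\Gamma)$ assigned to each test point.

By Lemma 1 there are only countably many possibilities for these data. Hence only countably many sequences arise as tie-free stalling runs for any $c$ whatever.

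In each such run, steps of type (ii) occur infinitely often. Otherwise one temporary cut $h_k$ would be kept forever. So the sequence has three noncollinear limit points. They determine $\Pi$, and hence determine the unit vector $c$ up to sign. //

Together with Lemma 1 this gives the positive half of the answer.

**Corollary 5:**

Under the hypotheses of Theorem 4, let $n=2$ or $3$. For all $c$ outside a countable union of hyperplanes, the algorithm either stops at an optimum, or has an optimal limit point and $c\cdot x_k\to\max_S c\cdot x$.

Exceptional directions do occur in $E^3$, even with quadratic constraints. From here on, superscripts on vectors denote coordinates, and $e_i$ is the $i$th unit vector. Take $T=[0,4]^3$, $c=(-1,-1,-1)$ and $G=\min_i g_i$, where, with indices modulo 3,
$$g_i(x)=x^{i+1}+x^{i+2}-1-\tfrac1{32}\left(x^i+3x^{i+1}+2x^{i+2}-1\right)^2 .$$
Then $G(1,1,1)>0$. On $S$ every two coordinates sum to at least 1, so $\max_S c\cdot x\le-3/2$.

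At $(1-\sigma)e_i$ the function $g_i$ is the only one attaining the minimum if $0<\sigma\le5/38$. At the origin, where $\sigma=1$, select $g_1$. Kelley's cut at these points is
$$2\sigma x^i+(32+6\sigma)x^{i+1}+(32+4\sigma)x^{i+2}\ge32+2\sigma-\sigma^2 .$$
Its boundary meets axes $i+1$ and $i+2$ at $1-\varphi(\sigma)$ and $1-\psi(\sigma)$, where
$$\varphi(\sigma)=\frac{4\sigma+\sigma^2}{32+6\sigma}\le\frac{5\sigma}{38},\qquad \psi(\sigma)=\frac{2\sigma+\sigma^2}{32+4\sigma}\ge\frac{\sigma}{16}.$$
The only maximizer over $T$ and this cut is $(1-\varphi(\sigma))e_{i+1}$. Since $\varphi(\varphi(\sigma))<\psi(\sigma)$ on $(0,1]$, that point strictly satisfies the preceding cut, which is therefore dropped. By induction the run is tie-free, visits the three axes in turn, and has $c\cdot x_k\to-1$.

## 2. STALLING FOR AN OPEN SET OF OBJECTIVES

In the example above the cuts are tuned to one objective. With a fourth axis, a cut can offer the subproblem two vertices, either of which continues the stall. The vertex selected reveals one bit of information about $c$. The cuts can therefore locate $c$ by bisection, while conceding only a summable amount of progress. The main difficulty is to make all these cuts, for all $c$ at once, tangent planes of one differentiable function.

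**Theorem 6:**

Let $n\ge4$ and $T=[0,4]^n$. There exist a continuously differentiable, strongly concave function $G$ on $E^n$, positive at the center of $T$, and an open cone $C=-C$ containing $(1,\dots,1)$, with the following property. For $S=\{x\in T:G(x)\ge0\}$, Kelley's cuts, and any $c\in C$, every run is infinite and satisfies
$$G(x_k)\le-1\ \text{ for all }k,\qquad \lim_{k\to\infty}c\cdot x_k>\max_{x\in S}c\cdot x .$$
This remains true if $S_k$ may also retain inactive cuts, provided that no cut is retained once it has been inactive at $n-3$ consecutive iterates.

**Proof:**

Let $r>0$ be small. Constants in $O(r)$ depend only on $n$. Put
$$A=\Big\{\alpha\in E^n:\ \sum_j\alpha^j=0,\ \ |\alpha^j|\le r\text{ for all }j\Big\}.$$
Let $C$ consist of the vectors $\pm\lambda(\exp\alpha^1,\dots,\exp\alpha^n)$ with $\lambda>0$ and $\alpha$ in the relative interior of $A$.

*The bisection.* A *node* is a finite word $u$ in two letters. Its length is $|u|$, and its two *children* are obtained by appending a letter. Each node receives a nonempty compact convex set $A_u$ and a *queue*, which is an ordering of $1,\dots,n$. The empty word $\emptyset$ receives $A$ and $(1,\dots,n)$.

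The first two entries $i,j$ of the queue of $u$ are its *contestants*. Let $m_u$ be the midpoint of the range of $\alpha^i-\alpha^j$ on $A_u$, and choose $\alpha_u\in A_u$ with $\alpha_u^i-\alpha_u^j=m_u$. In one child, $i$ *wins*: the child's set is $\{\alpha\in A_u:\alpha^i-\alpha^j\le m_u\}$, and $i$ moves to the back of the queue. In the other child, $j$ wins: the inequality is reversed, and $j$ moves to the back. For $u\ne\emptyset$, let $i(u)$ be the latest winner, which is the last entry of the queue of $u$.

By Lemma 8 below, there are numbers $\varepsilon_k>0$ such that, with diameters in the maximum norm,

$$(4)\qquad \operatorname{diam}A_u\le\varepsilon_{|u|},\qquad \sum_k\varepsilon_k=O(r).$$

Let $X$ be the set of all finite and infinite words. Give two distinct words the distance $2^{-m}$, where $m$ is the length of their longest common prefix. Then $X$ is compact and its nodes are isolated. For an infinite word $\xi$, let $\alpha_\xi$ be the point common to the sets $A_u$ of its prefixes. By (4), $w\mapsto\alpha_w$ is continuous on $X$.

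A *schedule* is a continuous function $\tau:X\to[0,\infty)$ such that

$$(5)\qquad \tau(u')\ge\tau(u)+5\varepsilon_{|u|}\quad\text{whenever }u'\text{ is a child of }u .$$

By Lemma 9 below, there is a schedule with $\tau=O(r)$ for which each of the $n$ functions
$$q^i(w)=\tau(w)-\alpha_w^i$$
is one-to-one on $X$. Fix such a schedule. For a node $u$, put $p_u^j=q^j(u)$ if $j$ is a contestant, and $p_u^j=q^j(u)+3\varepsilon_{|u|}$ otherwise. By (4) and (5), for every child $u'$ of $u$ and every $j$,

$$(6)\qquad p_{u'}^j-p_u^j\ge(5-1-3)\varepsilon_{|u|}>0 .$$

For $\alpha\in A_u$, (4) also gives

$$(7)\qquad \begin{aligned}\alpha^j+p_u^j&\le\tau(u)+\varepsilon_{|u|}&&\text{if $j$ is a contestant,}\\ \alpha^j+p_u^j&\ge\tau(u)+2\varepsilon_{|u|}&&\text{otherwise.}\end{aligned}$$

*The function $G$.* For an index $i$, a number $s$ and a vector $p$, put
$$L[i,s,p](x)=(2-s^2)\Big(1-\sum_{j\ne i}x^j\exp(-p^j)\Big)+2(s-1)x^i .$$
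On the $i$th axis this is the tangent at $x^i=s$ to the parabola $1+(x^i-1)^2$. Attach affine functions to points as follows.

- To $y_\emptyset=0$ attach $L_\emptyset(x)=2\big(1-\sum_jx^j\exp(-p_\emptyset^j)\big)$.
- Let $u'$ be a child of $u$, $i=i(u')$, and $s=\exp q^i(u)=\exp p_u^i$. To $y_{u'}=se_i$ attach $L_{u'}=L[i,s,p_{u'}]$.
- Let $\xi$ be an infinite word, $i$ any index, and $s=\exp q^i(\xi)$. To $se_i$ attach $L[i,s,q(\xi)]$.
- Let $t=(2,\dots,2)$. Whenever $L$ is attached to $y$ above, attach $x\mapsto L(2t-x)$ to $2t-y$.
- To $t$ attach the constant $-1$.

Let $Z\subset T$ be the set of all these points.

The points of $Z$ near $e_i$ are $\exp(q^i(w))e_i$, where $w$ ranges over the infinite words and the nodes having $i$ as a contestant. These words form a compact subset of $X$, and $q^i$ is continuous and one-to-one on it. So the correspondence between words and points is a homeomorphism. The attached function depends continuously on $w$, since $p_u\to q(\xi)$ as $u\to\xi$. It follows that $Z$ is compact, that each $y\in Z$ carries exactly one affine function $\Lambda_y$, and that $\Lambda_y$ depends continuously on $y$.

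I claim that for small $r$

$$(8)\qquad \Lambda_z(z)-\Lambda_y(z)\ge\frac{|z-y|^2}{32n}\qquad\text{for all }y,z\in Z .$$

If $y$ and $z$ are near the same $e_i$, or near the same $2t-e_i$, the left side equals $|z-y|^2$. For the other pairs, observe that the points and their functions are within $O(r)$ of those in the following table, or of their reflections.

| point | attached function | value at the point |
|---|---|---|
| $0$ | $2(1-\sum_jx^j)$ | $2$ |
| $e_i$ | $1-\sum_{j\ne i}x^j$ | $1$ |
| $t$ | $-1$ | $-1$ |

For any two distinct points of this finite configuration, the left side of (8) is at least 1. Hence it is at least $1/2$ for the remaining pairs of distinct points of $Z$. Since $|z-y|^2\le16n$, (8) follows.

Put $\kappa=1/(64n)$. By (8), the values $\Lambda_y(y)-\kappa|y|^2$ and the gradients $\nabla\Lambda_y-2\kappa y$ satisfy the inequality of Theorem 10 below, strictly for distinct points. They therefore extend to a continuously differentiable convex function $\Phi$ on $E^n$. Let
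$$G(x)=-\Phi(x)-\kappa|x|^2 .$$
Then $G$ is strongly concave, $G(t)=1$, and $G(y_u)\le-1$ for every node $u$. Kelley's cut at each $y\in Z\sim\{t\}$ is $\{x:\Lambda_y(x)\le0\}$.

*The runs.* The attached functions are symmetric about $t$, and a positive factor in $c$ is immaterial. So it suffices to treat $c^j=-\exp\alpha^j$ with $\alpha\in A$. I show by induction that $x_k=y_{u_k}$, where $u_0=\emptyset$, each $u_{k+1}$ is a child of $u_k$, and $\alpha\in A_{u_k}$. This holds for $x_0=0$.

Assume it through step $k$, and write $u=u_k$. First maximize $c\cdot x$ subject only to $x\ge0$ and the new cut $L_u\le0$. That cut has the form $\sum_j\beta^jx^j\ge1$. Here $\beta^j=\exp(-p_u^j)$, except that $\beta^{i(u)}=O(r)$ when $u\ne\emptyset$. The solution set is the convex hull of those points $e_j/\beta^j$ for which $\beta^j\exp(-\alpha^j)$ is largest.

For small $r$ the index $i(u)$ does not qualify, and then by (7) only contestants can. For the contestants $i,j$, the inequality $\alpha^i+p_u^i\le\alpha^j+p_u^j$ is equivalent to $\alpha^i-\alpha^j\le m_u$. So the solution set is

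$$(9)\qquad \operatorname{conv}\{y_{u'}:u'\text{ is a child of }u,\ \alpha\in A_{u'}\}\subset T .$$

Now consider an earlier cut $H_l$ with $1\le k-l\le n-3$. If $l>0$, the index $i(u_l)$ occupies position $n-(k-l)\ge3$ in the queue of $u$, so it is not a contestant. Hence for each contestant $j$, the value of $L_{u_l}$ at $\exp(p_u^j)e_j$ is a positive multiple of $1-\exp(p_u^j-p_{u_l}^j)$. The same is true if $l=0$. This value is negative by (6). Thus every point of (9) strictly satisfies $H_l$.

The same argument at the earlier steps shows that a cut $H_l$ with $k-l>n-3$ was strictly satisfied at the $n-3$ consecutive iterates $x_{l+2},\dots,x_{l+n-2}$. It is therefore absent from $T_{k+1}$. So (9) is also the solution set of the actual subproblem, and the vertex $x_{k+1}$ is one of the points $y_{u'}$ in (9). This completes the induction.

Consequently $G(x_k)\le-1$ for all $k$, and $\lim c\cdot x_k=-1+O(r)$. On the other hand, each $x\in S$ satisfies the cuts at the points of $Z$ near every $e_i$. Thus $\sum_{j\ne i}x^j\ge1-O(r)$ for every $i$. Summing over $i$ gives
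$$\max_{x\in S}c\cdot x\le-\frac n{n-1}+O(r),$$
which is below $\lim c\cdot x_k$ when $r$ is small. //

By Lemma 1, almost all of these objectives give tie-free runs. The last sentence of Theorem 6 covers the rule which drops a cut after it has been inactive at $m$ consecutive iterates. For each fixed $m\ge1$, that rule fails on an open set of objectives in every dimension $n\ge m+3$.

**Corollary 7:**

Let $n\ge4$ and $\eta>0$. There exist a parallelepiped $T$ and a continuously differentiable, strongly concave $G$, positive at the center of $T$, with the following property. If $c$ is uniformly distributed on the unit sphere, then with probability greater than $1-\eta$ the algorithm with Kelley's cuts stalls at a value strictly above the optimum.

**Proof:**

In the problem of Theorem 6 substitute $x=Mz$, where $M$ fixes $e=(1,\dots,1)$ and multiplies vectors orthogonal to $e$ by $R>0$. Kelley's cuts and the runs correspond under this substitution, and the objective $c$ becomes $Mc$. The cone $C$ contains a circular double cone about $e$, apart from its apex. The map $M$ multiplies the tangent of its half-angle by $R$. As $R\to\infty$, its image covers a fraction of the sphere tending to one. //

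## 3. SOME AUXILIARY RESULTS

This section supplies the three facts used in the proof of Theorem 6, in the notation of that proof. The first says that the bisection locates $\alpha$ at a uniform rate, whichever contestants win.

**Lemma 8:**

Relation (4) holds with $\varepsilon_k=4nr\,2^{-N_k}$, where $N_k=\lfloor k/(n-1)\rfloor/n^{n-2}$.

**Proof:**

Follow the path from $\emptyset$ to a node of length $k$. The range of each difference $\alpha^i-\alpha^j$ initially has length at most $4r$. It never grows, and it is halved by every contest between $i$ and $j$.

Consider $n-1$ consecutive contests, beginning with a queue $(j_1,\dots,j_n)$. The $m$th of them is between $j_{m+1}$ and one of $j_1,\dots,j_m$. So these contests form a spanning tree on $\{1,\dots,n\}$.

The path contains $\lfloor k/(n-1)\rfloor$ disjoint blocks of this kind, and there are $n^{n-2}$ spanning trees. Some tree therefore occurs at least $N_k$ times. Adding along paths in this tree shows that every difference $\alpha^i-\alpha^j$ has a range of length at most $\varepsilon_k$. The same bound holds for $\alpha^i=\frac1n\sum_j(\alpha^i-\alpha^j)$. Finally, $N_k$ grows linearly in $k$, so $\sum_k\varepsilon_k=O(r)$. //

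The next result lets the position of a point on one axis encode the whole history of the bisection. This is why the cut can be a continuous function of the point alone.

**Lemma 9:**

There is a schedule $\tau\le6\sum_k\varepsilon_k$ for which each function $q^i(w)=\tau(w)-\alpha_w^i$ is one-to-one on $X$.

**Proof:**

The schedules form a closed subset of the continuous functions on $X$ under the uniform norm, and hence a complete metric space. One schedule is $\tau_0(w)=5\sum_{k<|w|}\varepsilon_k$.

Fix $i$ and $m\ge1$, and write $q=q^i$. Let $U_{i,m}$ be the set of schedules such that

(a) $q(u)\ne q(w)$ whenever $u$ is a node with $|u|<m$ and $w\in X\sim\{u\}$;

(b) $q(\xi)\ne q(\xi')$ whenever the infinite words $\xi,\xi'$ differ within their first $m$ letters.

These conditions require finitely many pairs of compact sets to have disjoint images. So $U_{i,m}$ is open. If each $U_{i,m}$ is also dense, Baire's theorem gives a schedule in all of them within $\sum_k\varepsilon_k$ of $\tau_0$, and this schedule has the required properties.

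To prove density, let $X_u$ be the set of words having $u$ as a prefix. To *raise at $u$* means to add a nonnegative constant to $\tau$ on $X_u$. This operation preserves schedules.

Take any schedule and any $\rho>0$. Choose $k\ge m$ so large that $q(X_u)$ has diameter less than $\rho$ whenever $|u|=k$. Raising at nodes of length at most $k$ does not change these diameters.

First raise at the nodes of length less than $k$, in order of length and by amounts totaling less than $\rho$, so that $q$ takes distinct values at these nodes. Let $Y$ be the resulting set of values at nodes of length less than $m$. It has fewer than $2^m$ elements.

Number the words of length $m$ from $0$ to $2^m-1$. Call an interval $(l\rho,(l+1)\rho)$, with $l$ an integer, *admissible* for such a word if it misses $Y$ and $l$ is congruent modulo $2^m$ to the number of the word. Among any $4^m$ consecutive intervals, each word has an admissible one.

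For each $u$ of length $k$, raise at $u$ by at most $(4^m+2)\rho$ so that $q(X_u)$ lies in an interval admissible for the first $m$ letters of $u$. Now (a) and (b) hold. The schedule has changed by at most $(4^m+3)\rho$, which is arbitrarily small. //

The last fact is quoted from Azagra and Mudarra [1, Theorem 1.10 of the arXiv version].

**Theorem 10:**

Let $Z\subset E^n$ be compact, let $\phi:Z\to E^1$, and let $\gamma:Z\to E^n$ be continuous. Suppose that
$$\phi(z)-\phi(y)\ge\gamma(y)\cdot(z-y)\qquad\text{for all }y,z\in Z,$$
and that equality implies $\gamma(y)=\gamma(z)$. Then some continuously differentiable convex function on $E^n$ has values $\phi$ and gradients $\gamma$ on $Z$.

## 4. RELATED WORK

The closest earlier result is Theorem 8 of Topkis [12], from which the algorithm and setting are taken. It assumes a uniformly concave objective and proves convergence of the whole sequence of iterates. Corollary 5 asserts convergence of the values and of a subsequence only. The limited-memory method of Zhou, Gupta and Udell [15] also relies on curvature in the objective. Eaves and Zangwill [6] and Gonzaga and Polak [7] instead make deletion subject to additional tests, and Murphy [11] gives conditions for dropping columns in generalized programming.

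That unrestricted deletion can fail for a linear objective is not new, since simplex cycling already exhibits this when ties occur; see Hall and McKinnon [8]. Perturbation as a cure for cycling goes back to Charnes [4]. Bettiol, Buchheim, De Santis and Rinaldi [2] use random perturbations to prevent cycling in a decomposition method with deletion over a finite set. Drusvyatskiy and Lewis [5] show that minimizers of convex functions are nondegenerate under almost all linear perturbations. Theorem 6 shows that neither the absence of ties nor this generic nondegeneracy protects the algorithm. I know of no earlier counterpart of Theorem 4 or Theorem 6.

Two techniques in Section 2 are borrowed. Building a counterexample to an algorithm by convex interpolation is done systematically by Bolte and Pauwels [3]. Lemma 9 adapts, under the constraint (5), the classical category argument that a typical continuous function on a compact zero-dimensional metric space is one-to-one [9].

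Two questions are not settled here. The function $G$ in Theorem 6 is only shown to be continuously differentiable, and I do not know whether a twice continuously differentiable $G$ can stall for a set of objectives of positive measure. Also, the proof of Theorem 4 uses, through (2), that inactive cuts are dropped at once, so it does not cover other deletion rules in $E^3$.
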